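# The outer iteration complexity of domain decomposition for linear inverse problems with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional $\mathcal J(u)=\|g-Tu\|^2+\tau\|u\|_1$ can be minimized by corrections on subsets of the coefficients. Fornasier asked how these subsets should be chosen and what gain can be predicted a priori. We analyze a method in which one subdomain grows by thresholding at half the usual level. We assume only that $\|T\|\le1$ and that the local problems are solved to accuracy $\tau^2/64$. For every $v\in\ell_1$, with ordered magnitudes $v_{[1]}\ge v_{[2]}\ge\dots$, the minimum of $\mathcal J$ on the subdomain is at most $\mathcal J(v)$ after a number of outer iterations of order
$$\sum_j\min\Big\{1,\frac1j\sqrt{v_{[j]}/\tau}\Big\},$$
plus a logarithmic term. On the weak $\ell_p$ ball of radius $A$, $0<p<2$, the total is $O(1+(A/\tau)^{p/(2p+1)})$. Conversely, prescribe any finite list of magnitudes exceeding a fixed multiple of $\tau$. There are problems with this solution, split between two processors, on which every method that exchanges a sublinear number of bits needs the same order of rounds. The exponent $p/(2p+1)$ remains optimal for every balanced splitting chosen independently of $T$.

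## 1. Introduction: the cost of recovering a sparse vector

Suppose that an object with a sparse frame expansion is observed through a linear operator. Its coefficients are then related to the data $g$ by a bounded operator $T:\ell_2(\Lambda)\to\mathcal H$, where $\Lambda$ is countable and $\mathcal H$ is a real Hilbert space. The standard reconstruction is a minimizer $u^*$ of
$$\mathcal J(u)=\|g-Tu\|^2+\tau\|u\|_1,\qquad \tau>0. \tag{1}$$
Throughout, $\|T\|\le1$ and $\rho:=\|g\|/\tau$. A minimizer exists, and one is obtained as the limit of the thresholded Landweber iteration [8]
$$u\mapsto\mathbb S_\tau(u+T^*(g-Tu)),\qquad (\mathbb S_\tau u)_\lambda=\operatorname{sign}(u_\lambda)(|u_\lambda|-\tau/2)_+. \tag{2}$$
Each step involves all of $\Lambda$, and very many steps may be needed. Linear rates are known [4], but they depend on the conditioning of submatrices of $T$.

Fornasier [10] proposed to split $\Lambda$ and to run several inner iterations of type (2) on each part. He proved that accumulation points are minimizers and observed a saving of about one half. He left open an a priori estimate of the gain, together with the related choice of the splitting.

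We study this question for the number of *outer* iterations. These are the steps that visit the whole label set or, in a parallel computation, require communication. We allow the splitting to change during the computation. For $v\in\ell_1(\Lambda)$ let $v_{[1]}\ge v_{[2]}\ge\dots$ be the magnitudes of its entries, and put
$$\mathcal R_\tau(v)=\sum_{j\ge1}\min\Big\{1,\frac1j\sqrt{\frac{v_{[j]}}{\tau}}\Big\},\qquad s_\tau(v)=\sum_{j\ge1}\min\Big\{1,\frac{v_{[j]}^2}{\tau^2}\Big\}. \tag{3}$$
We prove two results.

1. Our algorithm builds finite subdomains $\Gamma_n$ with $O(\rho^2\log^2(n+1))$ labels, provided that the local problems are solved to accuracy $\tau^2/64$. For every $v\in\ell_1(\Lambda)$, the minimum of $\mathcal J$ on $\Gamma_n$ is then at most $\mathcal J(v)$ once
$$n\ge C\big(\mathcal R_\tau(v)+\log(2+s_\tau(v))\big), \tag{4}$$
where $C$ is an absolute constant. For $v=u^*$, the local problem therefore solves (1) *exactly*. No injectivity, incoherence or nondegeneracy is needed.

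2. The quantity $\mathcal R_\tau$ cannot be improved. For every finite list $a$ of magnitudes that are at least $C_0\tau$, with $C_0$ absolute, there are problems with solution $a$ and a splitting into two parts on which any method that communicates $o(\#\Lambda)$ bits needs $\Omega(\mathcal R_\tau(a))$ rounds. For such lists the logarithm in (4) is dominated by $\mathcal R_\tau(a)$, so the bounds match.

If $v_{[j]}\le Aj^{-1/p}$ with $0<p<2$, the count (4) is of order $1+(A/\tau)^{p/(2p+1)}$. Under the same communication restriction, we show that no balanced splitting chosen independently of $T$, deterministic or random, improves this exponent.

Our algorithm is a working set method, and neither growing such a set nor admitting nearly active labels is a new idea [7, 11, 13, 16]. Clarkson's argument [7] bounds the number of rounds by the size of the support, which can be of order $\rho^2$. The closest result is that of Johnson and Guestrin [13]. They keep the constraints within a distance $d$ of a feasible dual point, and show that each exact local solve lowers the duality gap $\Delta$ by a multiple of $(d\Delta)^{2/3}$. Taking $d$ of order $\tau$ gives termination of their method in $O(1+\rho^{2/3})$ rounds. This is also the worst case of (4), and we do not claim that upper bound as new. For bounded data it grows like $\tau^{-2/3}$, whereas (4) grows like $\tau^{-1/3}$ on an $\ell_1$ ball, and its exponent tends to zero with $p$.

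Accelerated first-order methods give another comparison. An accuracy of order $\tau^2$ suffices to confine the support by screening, as in [9]. FISTA [2] guarantees this accuracy after $O(\|u^*\|_2/\tau)$ steps. The recent cubic rates on $\ell_1$ balls [15, 19], see also [14], correspond to about $(\|u^*\|_1/\tau)^{2/3}$ steps. Our count is at most of order $1+(\|u^*\|_1/\tau)^{1/3}$. Those methods use only gradients or matrix–vector products, while ours also reads the columns in $\Gamma_n$. The gain thus concerns global steps, and we do not claim that the local work is optimal.

Among lower bounds, Bellet et al [3] treat the total communication of distributed sparse optimization, and Assadi, Karpov and Zhang [1] treat rounds for linear programs of fixed dimension. We hide a bidiagonal problem, of the kind used in [17], in an instance of pointer chasing [18, 20]. Communication bounds for randomly split inputs were studied in [6].

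Section 2 introduces the algorithm. Section 3 proves (4), and section 4 proves the lower bounds. Section 5 estimates the size of the local problems, and section 6 discusses variants.

## 2. Fixed and adaptive decompositions

We write $t_\lambda$ for the columns of $T$ and $v_\Gamma$ for the vector equal to $v$ on $\Gamma$ and zero elsewhere. We also put
$$c(u)=2T^*(g-Tu).$$
The sequential method of [10] uses a fixed partition $\Lambda=\Lambda_1\cup\Lambda_2$ and iterates on both parts in turn. We use the partition $\Gamma_n\cup(\Lambda\setminus\Gamma_n)$. On the second part we apply a single thresholding step, with $\tau/2$ in place of $\tau$, and move the surviving labels to the first part. Starting from $\Gamma_0=\emptyset$ and $u^{(0)}=0$, this gives
$$\begin{cases}
\Gamma_{n+1}=\Gamma_n\cup\{\lambda:|c_\lambda(u^{(n)})|>\tau/2\},\\
u^{(n+1,0)}=u^{(n)},\\
u^{(n+1,\ell+1)}=\mathbb S_\tau\big(u^{(n+1,\ell)}+(T^*(g-Tu^{(n+1,\ell)}))_{\Gamma_{n+1}}\big),\quad 0\le\ell<L,\\
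u^{(n+1)}=u^{(n+1,L)}.
\end{cases} \tag{5}$$
The sets $\Gamma_n$ are finite because $c(u)\in\ell_2(\Lambda)$. Let $w^{(n)}$ minimize $\mathcal J$ among the vectors supported in $\Gamma_n$. By $L=\infty$ we mean $u^{(n)}=w^{(n)}$.

**Lemma 2.1.** *Let $w$ minimize $\mathcal J$ among the vectors supported in $\Gamma\subseteq\Lambda$. For every $v\in\ell_1(\Lambda)$,*
$$\mathcal J(w)-\mathcal J(v)+\|T(w-v)\|^2\le\sum_{\lambda\notin\Gamma}(|c_\lambda(w)|-\tau)|v_\lambda|. \tag{6}$$
*In particular, $w$ is a global minimizer if $|c_\lambda(w)|\le\tau$ outside $\Gamma$, and*
$$\|T(v-w)\|^2\le\mathcal J(v)-\mathcal J(w)\qquad\text{if }\operatorname{supp}v\subseteq\Gamma. \tag{7}$$

**Proof.** Expanding the square shows that the left side of (6) equals
$$\langle c(w),v-w\rangle+\tau\|w\|_1-\tau\|v\|_1.$$
On $\Gamma$, optimality gives $|c_\lambda(w)|\le\tau$ and $c_\lambda(w)w_\lambda=\tau|w_\lambda|$. □

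The next estimate is the usual one for (2), see [2].

**Lemma 2.2.** *We have $\mathcal J(u^{(n)})-\mathcal J(w^{(n)})\le4\rho^4\tau^2/L$ for all $n$.*

**Proof.** An inner step $u\mapsto u^+$ minimizes $\mathcal J(y)+\|y-u\|_2^2-\|T(y-u)\|^2$ over the $y$ supported in $\Gamma_n$. This function is $\|y\|_2^2$ plus a convex function. Since $\|T\|\le1$, every such $y$ satisfies
$$\mathcal J(u^+)-\mathcal J(y)\le\|u-y\|_2^2-\|u^+-y\|_2^2.$$
The choice $y=u$ shows that $\mathcal J$ never increases. Taking $y=w^{(n)}$ and summing gives, for $n\ge1$,
$$L\big(\mathcal J(u^{(n)})-\mathcal J(w^{(n)})\big)\le\|u^{(n-1)}-w^{(n)}\|_2^2.$$
Both vectors on the right have $\ell_1$ norm at most $\mathcal J(0)/\tau=\rho^2\tau$. □

From now on we assume
$$\mathcal J(u^{(n)})-\mathcal J(w^{(n)})\le\tau^2/64\qquad\text{for all }n. \tag{A}$$
This holds if $L\ge256\rho^4$. Any other local solver that achieves (A) may be used instead. By (7) and (A), $\|c(u^{(n)})-c(w^{(n)})\|_\infty\le\tau/4$. Hence, with $V_n=\Gamma_{n+1}\setminus\Gamma_n$,
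$$|c_\lambda(w^{(n)})|\le\tfrac34\tau\quad(\lambda\notin\Gamma_{n+1}),\qquad |c_\lambda(w^{(n)})|>\tfrac14\tau\quad(\lambda\in V_n). \tag{8}$$

## 3. Finite convergence of the adaptive DD algorithm

Each label enters $\Gamma_n$ only once. Until the step at which it enters, it makes a negative contribution to (6). We first turn these two facts into a constraint on the way in which the sets $V_j$ divide a vector $v$. We then count how many pieces such a division can have.

### 3.1. An inequality between early and late labels

Fix $v\in\ell_1(\Lambda)$ and define
$$E_k=\mathcal J(w^{(k)})-\mathcal J(v),\qquad m_k=\|v_{\Lambda\setminus\Gamma_k}\|_1,\qquad b_k=\|v_{V_k}\|_2.$$
The sequences $E_k$ and $m_k$ are nonincreasing.

**Lemma 3.1.** *Assume (A) and $E_n>0$. Then $b_j>0$ and $E_j-E_{j+1}>\tau^2/64$ for $0\le j<n$. Moreover,*
$$\Big(E_k+\frac\tau4m_k\Big)\sum_{j<k}\frac1{b_j^2}\le4,\qquad 0\le k\le n. \tag{9}$$

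**Proof.** Suppose that $E_j-E_{j+1}\le\tau^2/64$ for some $j<n$. By (7),
$$\|c(w^{(j+1)})-c(w^{(j)})\|_\infty\le\tau/4.$$
Then (8) gives $|c_\lambda(w^{(j+1)})|\le\tau$ outside $\Gamma_{j+1}$. Thus $w^{(j+1)}$ is a global minimizer, which contradicts $E_n>0$.

Now let $j<k\le n$. Put $c=c(w^{(j)})$ and $d_\lambda=\operatorname{sign}(c_\lambda)(|c_\lambda|-\tau)_+$. By local optimality and (8), $d$ is supported in $V_j$. Therefore $w^{(j)}+d/2$ is supported in $\Gamma_{j+1}$, and
$$\mathcal J(w^{(j)}+d/2)=\mathcal J(w^{(j)})-\tfrac12\|d\|_2^2+\tfrac14\|Td\|^2\le\mathcal J(w^{(j)})-\tfrac14\|d\|_2^2. \tag{10}$$
It follows that $\|d\|_2^2\le4(E_j-E_{j+1})$. On the other hand, (6) and (8) give
$$E_j\le b_j\|d\|_2-\frac\tau4m_{j+1}.$$
Keep $k$ fixed and set $F_j=E_j+\tau m_k/4>0$. Since $m_{j+1}\ge m_k$, we obtain $F_j\le2b_j\sqrt{F_j-F_{j+1}}$. Hence $b_j>0$ and
$$\frac1{F_{j+1}}-\frac1{F_j}\ge\frac{F_j-F_{j+1}}{F_j^2}\ge\frac1{4b_j^2}.$$
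Summation over $j<k$ proves (9). □

### 3.2. The number of outer iterations

In what follows $C$ denotes absolute constants.

**Lemma 3.2.** *Let $v\in\ell_1(\Lambda)$, and let $V_0,\dots,V_{n-1}$ be disjoint sets with $b_j=\|v_{V_j}\|_2>0$. Suppose that*
$$\Big(\sum_{j=k}^{n-1}\big(1+\|v_{V_j}\|_1\big)\Big)\Big(\sum_{j<k}b_j^{-2}\Big)\le256,\qquad 0\le k<n. \tag{11}$$
*Then $n\le C(\mathcal R_1(v)+\log(2+s_1(v)))$.*

**Proof.** Write $\mathcal R=\mathcal R_1(v)$. Let $h\ge1$ be the least integer with $v_{[h+1]}\le h^2$. The first $h-1$ terms of $\mathcal R$ equal one, so $h\le\mathcal R+1$.

Discard the at most $h$ sets that contain one of the $h$ largest entries of $v$. Renumber the remaining $n'$ sets in their original order; we may assume $n'\ge1$. They still satisfy (11), and $|v_\lambda|\le h^2$ on each of them. Put
$$x_j=1+\sum_{\lambda\in V_j}\min\{|v_\lambda|,v_\lambda^2\},\qquad X_k=\sum_{j\ge k}x_j.$$
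Then $b_j\le x_j\le1+\|v_{V_j}\|_1$ and $1\le X_k\le n'+h^2s_1(v)$.

For $q\ge0$ consider the interval of indices $\{k:2^q\le X_k<2^{q+1}\}$. The number of nonempty intervals is at most
$$Q=1+\log_2(n'+h^2s_1(v)).$$
Remove the last index from each nonempty interval. Call the remainder $I_q$ and put $n_q=\#I_q$. The definition of the interval, and (11) at the removed index, give
$$\sum_{j\in I_q}x_j\le2^q,\qquad\sum_{j\in I_q}b_j^{-2}\le256\cdot2^{-q}. \tag{12}$$

Let $q_0=\lceil\log_2h^3\rceil$. For $q<q_0$ we use Hölder's inequality:
$$n_q^3\le\Big(\sum_{I_q}b_j\Big)^2\sum_{I_q}b_j^{-2}\le256\cdot2^q.$$
Thus $\sum_{q<q_0}n_q\le Ch$.

For $q=q_0+i$ with $i\ge0$, let $r=h2^{\lfloor i/2\rfloor}$. Entries among the $r$ largest of $v$ contribute at most $rh^4$ to $\sum_{I_q}b_j^2$. Every other entry satisfies
$$v_\lambda^2\le(1+v_{[r+1]})\min\{|v_\lambda|,v_\lambda^2\}.$$
By (12) and the Cauchy–Schwarz inequality,
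$$n_q^2\le\sum_{I_q}b_j^2\,\sum_{I_q}b_j^{-2}\le256\big(rh^42^{-q}+1+v_{[r+1]}\big).$$
Since $rh^42^{-q}\le h^22^{-i/2}$, this yields
$$n_q\le16\big(h2^{-i/4}+1+\sqrt{v_{[r+1]}}\big).$$
Each value of $r$ occurs at most twice. Also $\sqrt{v_{[j]}}\le j$ for $j>h$, so comparison on dyadic blocks gives
$$\sum_{t\ge0}\sqrt{v_{[h2^t+1]}}\le h+2\sum_{j>h}\frac{\sqrt{v_{[j]}}}j\le h+2\mathcal R.$$
Summing over the nonempty intervals, we find $n'\le C(h+\mathcal R+Q)$. Finally,
$$Q\le1+\log_2n'+2\log_2h+\log_2(1+s_1(v)),$$
and the term $\log_2n'$ can be absorbed on the left. Since $n\le n'+h$, the lemma follows. □

Let $\sigma_k(v)=(\sum_{j>k}v_{[j]}^2)^{1/2}$ denote the error of best $k$-term approximation.

**Theorem 3.3** (finite convergence)**.** *Let $\|T\|\le1$ and assume (A). For every $v\in\ell_1(\Lambda)$,*
$$\mathcal J(w^{(n)})\le\mathcal J(v)\qquad\text{whenever}\qquad n\ge C\big(\mathcal R_\tau(v)+\log(2+s_\tau(v))\big). \tag{13}$$
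*In addition, for all $0\le k<n$,*
$$\mathcal J(w^{(n)})\le\mathcal J(v)+\frac{4\sigma_k(v)^2}{(n-k)^2}. \tag{14}$$
*Both bounds hold for the iterates $u^{(n)}$ of (5) with the additional error $4\rho^4\tau^2/L$.*

**Proof.** Dividing $g$ and all coefficient vectors by $\tau$, we may take $\tau=1$. Suppose that $E_n>0$. Lemma 3.1 gives $E_k>(n-k)/64$, and clearly $m_k\ge\sum_{j=k}^{n-1}\|v_{V_j}\|_1$. Thus (9) implies (11), and lemma 3.2 proves (13) after an increase of $C$.

At least $n-k$ of the sets $V_0,\dots,V_{n-1}$ avoid the $k$ largest entries of $v$. The corresponding $b_j^2$ sum to at most $\sigma_k(v)^2$, so
$$\sigma_k(v)^2\sum_{j<n}b_j^{-2}\ge(n-k)^2.$$
Inequality (9) at the index $n$ now gives (14). The last assertion is lemma 2.2. □

**Corollary 3.4.** *Under the same assumptions, $\mathcal J(w^{(n)})\le\mathcal J(v)$ in each of the following cases.*

*(i) $v\in\ell_1(\Lambda)$ satisfies $v_{[j]}\le Aj^{-1/p}$ with $0<p<2$, and $n\ge C_p\big(1+(A/\tau)^{p/(2p+1)}\big)$.*

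*(ii) $v$ has at most $s$ nonzero entries, and $n\ge C\big(1+\sqrt{\|v\|_\infty/\tau}\big)\log(2+s)$.*

*(iii) $v=u^*$ and $n\ge C\big(1+(\|u^*\|_1/\tau)^{1/3}\big)$. In particular, $n\ge C(1+\rho^{2/3})$ suffices.*

**Proof.** In case (i), comparison with integrals gives
$$\mathcal R_\tau(v)\le(1+2p)(A/\tau)^{p/(2p+1)},\qquad s_\tau(v)\le\frac2{2-p}(A/\tau)^p.$$
Case (ii) follows directly from (3). For (iii), take $p=1$ and $A=\|u^*\|_1\le\rho^2\tau$. □

**Remark.** The algorithm does not know $v$, so one may take for $v$ the coefficients $u^\dagger\in\ell_1(\Lambda)$ of the true object. The inequality $\mathcal J(u)\le\mathcal J(u^\dagger)$ is the starting point of the standard error estimates for sparse regularization [12]. Theorem 3.3 provides it for $w^{(n)}$ after a number of steps determined by $u^\dagger$ and $\tau$ alone, whatever the noise.

## 4. A lower bound for parallel domain decomposition methods

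Let $\#\Lambda=N<\infty$ and $\Lambda=\Lambda_1\cup\dots\cup\Lambda_{\mathcal N}$ be a partition. Processor $i$ knows $g$, $\tau$, the partition, and the columns $t_\lambda$ with $\lambda\in\Lambda_i$.

In each *round*, all processors simultaneously broadcast a message. It may depend on their own data, on earlier messages and on a shared random seed. Local computation is unrestricted. After the last round, processor $i$ outputs $u_{\Lambda_i}$. A method *uses $B$ bits* on a family of problems if, for each seed, the list of all messages takes at most $2^B$ values on that family.

Some restriction on $B$ is necessary, since otherwise all of $T$ could be broadcast at once. Algorithm (5) takes one round per outer iteration: the processors broadcast their newly admitted columns, and each of them runs the inner iterations.

We set $\tau=1$ in the next two lemmas and in the proof of theorem 4.4.

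### 4.1. Problems with a prescribed solution

Let $a_1\ge\dots\ge a_s>0$. For disjoint nonempty sets $G_1,\dots,G_K\subseteq\{j:a_j\ge8\}$, put
$$x_l=\sum_{j\in G_l}a_j,\qquad y_l=x_l+\dots+x_K,\qquad x_0=2y_1.$$
We call these sets a *chain of length $K$* if
$$36\,\#G_l\;y_l^2\le x_l^2\min\{x_{l-1},x_l\},\qquad 1\le l\le K. \tag{15}$$
For example, if $a_K\ge36K^2$, the singletons $G_l=\{l\}$ form a chain, because $y_l\le Kx_l$.

**Lemma 4.1.** *There are absolute constants $c_0>0$ and $C_0\ge36$ such that every list with $a_s\ge C_0$ has a chain of length at least $c_0\mathcal R_1(a)$.*

**Proof.** Let $h$ be the largest $j\le s$ with $a_j\ge j^2$. Singletons give a chain of length $\max\{1,\lfloor h/6\rfloor\}\ge h/12$.

For $t\ge1$ with $h2^t\le s$, put $\alpha_t=a_{h2^t}$. Then $\alpha_t<4h^2$. Call $t\ge2$ a *record* if $2^{t/2}\alpha_t\ge2^{t'/2}\alpha_{t'}$ for all $1\le t'<t$. For every $t$ there is a $t'\le t$, which is a record or equals $1$, such that $\alpha_t\le2^{-(t-t')/2}\alpha_{t'}$. Summing geometric series gives
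$$\mathcal R_1(a)\le2h+\sum_t\sqrt{\alpha_t}\le16h+7\sum_{t\text{ record}}\sqrt{\alpha_t}. \tag{16}$$

Fix $0<\varepsilon\le1/6$ and let $C_0=\varepsilon^{-2}$. For a record $t$, the entries with $h2^{t-1}<j\le h2^t$ lie in $[\alpha_t,\sqrt2\alpha_t]$, and there are more than $\sqrt{\alpha_t}$ of them. Divide these indices as evenly as possible into $\lfloor\varepsilon\sqrt{\alpha_t}\rfloor\ge1$ sets. List all the resulting sets in order of decreasing $t$.

For a set $G_l$ belonging to $t$ we have, with constants independent of $\varepsilon$,
$$x_l\asymp\frac{h2^t\sqrt{\alpha_t}}\varepsilon,\qquad \#G_l\le\frac{x_l}{\alpha_t},\qquad y_l\le C\sum_{t'\le t}h2^{t'}\alpha_{t'}\le Ch2^t\alpha_t.$$
The last inequality uses the record property. Also $x_l\le Cx_{l-1}$, because $2^t\sqrt{\alpha_t}$ increases along the records. Hence
$$\frac{\#G_l\;y_l^2}{x_l^2\min\{x_{l-1},x_l\}}\le C\varepsilon^2.$$
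For a sufficiently small absolute $\varepsilon$, the sets form a chain of length at least $\frac\varepsilon2\sum_{t\text{ record}}\sqrt{\alpha_t}$. By (16), the longer of our two chains has the required length. □

We now hide a chain among $D$ copies of itself. Let $\pi_1,\dots,\pi_K$ be permutations of $\{1,\dots,D\}$, and put $z_1=1$ and $z_{l+1}=\pi_l(z_l)$. All the vectors $\varphi_{l,i}$, $\psi_{j,i}$, $\chi_j$ below are orthonormal.

*Layer* $l$ consists of the labels $(j,i)$ with $j\in G_l$ and $1\le i\le D$. Its columns are
$$t_{j,i}=p_l\varphi_{l,i}-q_l\varphi_{l+1,\pi_l(i)}+\frac{\psi_{j,i}}{\sqrt{2a_j}},\qquad p_l=\frac{2y_l}{x_l\sqrt{x_{l-1}}},\quad q_l=\frac{2y_l-x_l}{x_l\sqrt{x_l}}. \tag{17}$$
Each $j$ outside $G=\bigcup_lG_l$ receives a single label, with column $\chi_j$. The datum is
$$g=2\sqrt{x_0}\,\varphi_{1,1}+\sum_{j\notin G}\big(a_j+\tfrac12\big)\chi_j.$$
It does not depend on the permutations, and its norm does not depend on $D$.

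**Lemma 4.2.** *We have $\|T\|\le1$. The unique minimizer has the entries $u^*_{j,z_l}=a_j$ for $j\in G_l$ and $u^*_j=a_j$ for $j\notin G$, and vanishes elsewhere. If $\mathcal J(u)<\mathcal J(u^*)+1$ and $j\in G_l$, then $z_l$ is the only $i$ with $u_{j,i}>a_j/2$.*

**Proof.** The three terms of (17) define operators with norms
$$\max_lp_l\sqrt{\#G_l},\qquad\max_lq_l\sqrt{\#G_l},\qquad\max_{j\in G}(2a_j)^{-1/2}.$$
These are at most $1/3$, $1/3$ and $1/4$, by (15) and $a_j\ge8$. The other columns form an orthogonal identity block. Hence $\|T\|\le1$.

Put $p_{K+1}x_{K+1}=0$. Direct substitution gives
$$p_1x_1=\sqrt{x_0},\qquad q_lx_l-p_{l+1}x_{l+1}=\sqrt{x_l},\qquad p_l\sqrt{x_{l-1}}-q_l\sqrt{x_l}=1.$$
By the first two identities,
$$g-Tu^*=\sum_{l=1}^{K+1}\sqrt{x_{l-1}}\,\varphi_{l,z_l}-\sum_{l=1}^K\sum_{j\in G_l}\sqrt{a_j/2}\;\psi_{j,z_l}+\frac12\sum_{j\notin G}\chi_j.$$
The third identity then gives $c_\lambda(u^*)=1$ on the support of $u^*$. Elsewhere $c_\lambda(u^*)=0$, since each $\pi_l$ is injective. Thus $u^*$ is a minimizer. It is unique because $T$ is injective.

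If $\mathcal J(u)<\mathcal J(u^*)+1$, then $\|T(u-u^*)\|<1$ by (7). The component along $\psi_{j,i}$ gives $|u_{j,i}-u^*_{j,i}|<\sqrt{2a_j}\le a_j/2$. □

### 4.2. Optimality of the number of rounds

We need a version of the pointer chasing bound for permutations. Its proof follows the method of [18, 20], combined with the following inequality of Carlen, Lieb and Loss [5]. For a uniform permutation $\pi$ of $\{1,\dots,D\}$ and functions $f_i\ge0$,
$$\mathbb E\prod_{i=1}^Df_i(\pi(i))\le\prod_{i=1}^D\Big(\frac1D\sum_{z=1}^Df_i(z)^2\Big)^{1/2}.$$
Let $P$ be any distribution on permutations, and let $P_i$ be the resulting law of $\pi(i)$. Write $\operatorname{KL}$ and $\operatorname{TV}$ for the relative entropy and the total variation distance with respect to the uniform law. Taking $f_i=\sqrt{DP_i}$ in the Gibbs variational inequality gives $\sum_i\operatorname{KL}(P_i)\le2\operatorname{KL}(P)$. By Pinsker's inequality,
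$$\sum_i\operatorname{TV}(P_i)^2\le\operatorname{KL}(P). \tag{18}$$

**Lemma 4.3.** *Two parties have independent inputs with finitely many values. Let $\pi_1,\dots,\pi_{n+1}$ be uniformly distributed permutations of $\{1,\dots,D\}$, determined alternately by the first and the second input. Put $z_1=1$ and $z_{t+1}=\pi_t(z_t)$. After $n$ deterministic rounds using $B$ bits, the party that does not hold $\pi_{n+1}$ can name $z_{n+2}$ with probability at most*
$$\frac1D+n\sqrt{\frac{B+n\ln D}D}.$$

**Proof.** Let $H_t$ consist of the messages of the first $t$ rounds together with $z_1,\dots,z_{t+1}$. By induction, each value of $H_t$ corresponds to a product set of inputs. The inputs are therefore independent given $H_t$. Put
$$\eta_t=\mathbb E\operatorname{TV}\big(\operatorname{law}(z_{t+2}\mid H_t)\big),$$
so that $\eta_0=0$.

Fix $t<n$. Call the holder of $\pi_{t+1}$ the first party. Let $Y$ consist of $H_t$ and the message of the second party in round $t+1$. Conditional independence has two consequences. The law of $z_{t+2}$ given $Y$ equals its law given $H_t$, and the law of $\pi_{t+2}$ given $H_{t+1}$ equals its law given $Y$.

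Write $d_i(Y)=\operatorname{TV}(\operatorname{law}(\pi_{t+2}(i)\mid Y))\in[0,1]$. Then
$$\eta_{t+1}=\mathbb E\,d_{z_{t+2}}(Y)\le\eta_t+\mathbb E\,\frac1D\sum_id_i(Y).$$
By (18), $\mathbb E\sum_id_i(Y)^2$ is at most the mutual information between $\pi_{t+2}$ and $Y$. This is at most $B+n\ln D$, since $Y$ takes at most $2^BD^n$ values. The Cauchy–Schwarz inequality yields
$$\eta_{t+1}\le\eta_t+\sqrt{(B+n\ln D)/D}.$$
Given $H_n$, the final guess is independent of $z_{n+2}$. It is therefore correct with probability at most $1/D+\eta_n$. □

**Theorem 4.4** (optimality)**.** *Fix $\tau>0$, magnitudes $a_1\ge\dots\ge a_s>0$ and $n\ge1$. Let $a'$ be the list of those $a_j$ that are at least $C_0\tau$. Assume one of the following:*

*(i) $n+2\le c_0\mathcal R_\tau(a')$;*

*(ii) $K:=16(n+2)\le s$ and $a_K\ge36\tau K^2$.*

*For a sequence of dimensions $N\to\infty$ there are a datum $g$, of norm independent of $N$, and a random operator $T$ with $N$ columns and $\|T\|\le1$, with two properties. The minimizer of $\mathcal J$ is unique and has the nonzero entries $a_1,\dots,a_s$. The output $u$ of any method using $n$ rounds and $o(N)$ bits satisfies*
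$$\limsup_{N\to\infty}\ \mathbb P\big(\mathcal J(u)<\min\mathcal J+\tau^2\big)\le\tfrac13.$$
*In case (i) this holds for a suitable splitting into two subdomains. In case (ii) it holds for every splitting that is independent of $T$ and satisfies $\#\Lambda_i\le2N/3$ for all $i$.*

**Proof.** We use (17) with independent uniform permutations and let $D\to\infty$, so that $D\le N\le sD$. We condition on the seed of the method and, if it is random, on the splitting.

In case (i), lemma 4.1 gives a chain of length at least $n+2$. Assign the even layers to one processor and all other labels to the other. By lemma 4.2, a successful output allows the owner of layer $n+2$ to name $z_{n+2}$. By lemma 4.3, this has probability $o(1)$.

In case (ii), use the chain of $K$ singletons and relabel the columns by an independent uniform permutation. Reveal this relabeling to all processors. Merge the processors into two teams, each holding between $N/3$ and $2N/3$ labels.

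The permutations $\pi_l$ divide the labels of the layers into $D$ disjoint paths of length $K$. The *pattern* of a path is the sequence of teams that own its labels. The paths are uniformly random disjoint $K$-tuples of labels, and the patterns of any two are asymptotically independent. By Chebyshev's inequality, every pattern occurs at least $4^{-K}D$ times, with probability $1-o(1)$.

For large $D$, each step of the path $z_1,\dots,z_K$ changes team with conditional probability at least $1/4$. The number of changes therefore dominates a binomial variable with parameters $K-1$ and $1/4$. By Chebyshev's inequality, it is at least $(K-1)/8\ge n+1$, except with probability at most $12/(K-1)<1/3$.

Let $W_l$ be the set of positions in layer $l$ whose paths have the same pattern as $z_1,\dots,z_K$. Condition on the relabeling, the sets $W_l$, the values of each $\pi_l$ outside $W_l$, and $\pi_K$. For $l<K$, the maps $\pi_l:W_l\to W_{l+1}$ are then independent uniform bijections, and each is held by a single team.

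Compose these bijections along each maximal run of layers with the same owner. Outside the exceptional events there are at least $n+2$ runs, and $\#W_l\ge4^{-K}D$. A successful output allows the owner of run $n+2$ to name the position $z_l$ at which that run begins. By lemma 4.3, this has probability $o(1)$. □

**Remarks**

(1) On these problems, algorithm (5) with $L\ge256\rho^4$ broadcasts a number of columns that is bounded independently of $N$, by proposition 5.1 below. It thus uses $O(\log N)$ bits. It reaches accuracy $\tau^2/64$ in the number of rounds given by (13).

(2) If $a_s\ge C_0\tau$, then $\mathcal R_\tau(a)\ge\sum_{j\le s}1/j$ absorbs the logarithm in (13). Theorems 3.3 and 4.4 then agree up to absolute constants. For an arbitrary list they agree up to constants and an additive term $C\log(2+s_\tau(a))$. Indeed, each term of $\mathcal R_\tau(a)-\mathcal R_\tau(a')$ is at most $\sqrt{C_0}/j$, and $a_j\le\tau\sqrt{s_\tau(a)/j}$ for $j>s_\tau(a)$.

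(3) In case (ii), take $s=K$ and $a_j=36\tau K^2$. Then $a_j\le Aj^{-1/p}$ with $A=36\tau K^{2+1/p}$, and $\rho^2=288K^3$. Hence the exponents $p/(2p+1)$, $1/3$ and $2/3$ in corollary 3.4 are optimal for all the splittings in (ii), including random ones.

## 5. On the cost of the local problems

A small number of outer iterations is useful only if $\Gamma_n$ stays small. Although no label is ever removed, its size has a bound independent of $\#\Lambda$. The proof is the dyadic argument of the Rademacher–Menshov inequality.

**Proposition 5.1.** *If $\|T\|\le1$ and (A) holds, then for $n\ge1$*
$$\#\Gamma_n\le64\rho^2\big(1+\lceil\log_2n\rceil\big)^2.$$

**Proof.** Put $f^{(k)}=T^*(g-Tw^{(k)})$ and $q=\lceil\log_2n\rceil$. By (7),
$$\|f^{(j)}-f^{(k)}\|_2^2\le\mathcal J(w^{(j)})-\mathcal J(w^{(k)}),\qquad j<k. \tag{19}$$
For $k<n$, the interval $[0,k)$ is a union of dyadic intervals, at most one of each length $2^i$ with $i<q$. Hence
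$$\max_{k<n}|f^{(k)}_\lambda|\le|f^{(0)}_\lambda|+\sum_{i<q}\Big(\sum_{l\ge0}\big|f_\lambda^{((l+1)2^i)}-f_\lambda^{(l2^i)}\big|^2\Big)^{1/2}.$$
Each of the $1+q$ terms on the right has norm at most $\|g\|$ in $\ell_2(\Lambda)$. For the last $q$ terms this follows by telescoping (19). By (8), the left side exceeds $\tau/8$ at every $\lambda\in\Gamma_n$. □

Thus (1) is reduced exactly to a problem with $O(\rho^2\log^2(2+\rho))$ unknowns. The reduction takes $O(\mathcal R_\tau(u^*)+\log(2+s_\tau(u^*)))$ applications of $T^*$ on the whole label set. Each is followed by $\lceil256\rho^4\rceil$ inner steps, which involve only the selected columns. With FISTA as the local solver, $O(1+\rho^2)$ inner steps suffice for (A) [2]. Any further accuracy is obtained by iterating on the small problem alone.

The size bound depends on $\rho$, not on the sparsity of $u^*$, and it promises a saving only when $\#\Lambda$ exceeds it. In terms of $\rho$ it is sharp up to the logarithmic factor, as the first example below shows.

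## 6. Variations on the algorithm

*The lowered threshold is essential.* Suppose that a label is admitted only when it violates optimality, that is, when $|c_\lambda|>\tau$, and that $L=\infty$. Let $M$ be the $K\times K$ tridiagonal matrix with diagonal $1/2$ and off-diagonal entries $-1/8$. Its spectrum lies in $[1/4,3/4]$. Take $T=M^{1/2}$ and define $g$ by $2T^*g=\tau(2,1,\dots,1)$, so that $\rho^2\le K+3$.

Let $M_k$ be the leading $k\times k$ block of $M$. The minimizer on $\{1,\dots,k\}$ is the positive vector $w=\frac\tau2M_k^{-1}e_1$. For $k<K$ it satisfies $c_{k+1}(w)=\tau+w_k/4$ and $c_j(w)=\tau$ for $j>k+1$. Hence one label enters at a time, the minimizer has full support, and $K\ge\rho^2-3$ outer iterations are needed. Yet $\|u^*\|_2\le2\tau$, so the bound (13) for algorithm (5) is an absolute constant.

*Redundant dictionaries.* For $L=\infty$, theorem 3.3 holds for any bounded $T$ such that $\|t_\lambda\|\le1$ for all $\lambda$ and the restriction of $T$ to $\ell_2(\operatorname{supp}v)$ has norm at most one. The first part of the proof of lemma 3.1 uses only the column norms. In the second part one replaces $d$ by its restriction to $\operatorname{supp}v$.

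*Other discrepancies.* For $L=\infty$, theorem 3.3 also holds for $\Phi(Tu)+\tau\|u\|_1$, where $\Phi\ge0$ is convex and $\nabla\Phi$ is $2$-Lipschitz. One puts $c(u)=-T^*\nabla\Phi(Tu)$. By the standard inequalities for smooth convex functions [17], lemma 2.1 holds with $\frac14\|\nabla\Phi(Tw)-\nabla\Phi(Tv)\|^2$ in place of $\|T(w-v)\|^2$, and the equality in (10) becomes an upper bound. The rest of the proof is unchanged. This covers sparse logistic regression.
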